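# Generating pricing rules for independent claims with the Conditional Value at Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balbás, Balbás and Garrido (2010) extend the pricing rule of a market by minimizing the cost of a hedge plus the capital required by a risk function. We take the Conditional Value at Risk (CVaR) with a fixed tail probability $\alpha\in(0,1)$ and determine every rule that this method can produce for claims independent of the market, provided the hedging problem is bounded. These rules are exactly the functionals that are sublinear, dominated by the CVaR, law invariant and concave in distribution. Some of them require frictions. However, each can be approximated within $1/(3\alpha n)$, uniformly over claims with values in $[0,1]$, by an arbitrage free perfect market with $n$ risky assets and arbitrarily small Sharpe ratios. The order $1/n$ is optimal. We construct one rule that every static market with $n$ risky assets misses by at least $c(\alpha)/n$, even if frictions and dependence between assets and claims are allowed.

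*Keywords:* Incomplete and imperfect market; Conditional Value at Risk; Pricing rule; Concavity in distribution; Lower bound

## 1. Introduction

Risk measures have become a standard tool for pricing claims that cannot be replicated. Cochrane and Saá-Requejo (2000) obtained price bounds by excluding high Sharpe ratios, and Jaschke and Küchler (2001) linked such bounds with the coherent measures of Artzner et al. (1999). Balbás et al. (2010) dealt with a general risk function $\rho$ and a possibly imperfect pricing rule $\pi$. Their Theorem 7 shows that the resulting extension $\pi_\rho$ is sublinear, continuous and bounded by $\pi$ and $\rho$.

Section 7 of that paper examines a Gaussian claim independent of the traded asset. The asset is useless for hedging, the spread is large, and the Standard Deviation and the CVaR behave alike. That example has no risk premium. With a premium the trader may invest in assets unrelated to the claim, and the price changes. Cherny (2006) computed this effect for Gaussian variables. It is natural to ask how far the effect can go, that is, which properties of $\pi_\rho$ hold for independent claims in every market.

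Several earlier results bear on this question. Arai and Fukasawa (2014) characterized good deal valuations as risk indifference prices when the market is fixed and the risk measure varies. Here the risk measure is fixed and the market varies. Armstrong and Brigo (2019) and Herdegen and Khan (2022) studied when the CVaR fails to bound a trader's position. Pflug and Pichler (2016) decomposed the CVaR into conditional CVaRs with random levels, and Laguel et al. (2021) related its smoothing by convolution to penalties on the dual variable. Concavity in distribution was studied by Acciaio and Svindland (2013), and Bonalli et al. (2025) derive it when the laws of the dual variables form a convex set.

The present paper shows that, for independent claims, only law invariance and concavity in distribution can be added to the known properties of $\pi_\rho$. It also finds the exact order of the number of assets needed, in the worst case, to approximate a prescribed rule. To our knowledge, both results are new.

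The paper is organized as follows. Section 2 fixes the notation and gives a price formula. Section 3 characterizes the attainable rules (Theorem 2). Section 4 approximates each of them by perfect markets with $n$ risky assets, with an error of order $1/n$ (Theorem 4).

Section 5 contains the lower bounds. Proposition 7 shows that perfect markets cannot give every rule exactly. Theorem 8, our main result, shows that the order $1/n$ cannot be improved, and Corollary 9 extends it to assets that depend on the claims. Section 6 gives examples, and Section 7 concludes.

## 2. Preliminaries and notations

Fix $\alpha\in(0,1)$ and assume that the interest rate is zero. On any probability space, $\rho$ denotes the CVaR with confidence level $1-\alpha$. For integrable $f$,

$$\rho(-f)=\max_{z\in\Delta_\rho}\mathbb E(fz)=\min_{k\in\mathbb R}\{k+\alpha^{-1}\mathbb E((f-k)^+)\},\tag{1}$$

where $\Delta_\rho=\{z:0\le z\le1/\alpha,\ \mathbb E(z)=1\}$ (Rockafellar and Uryasev, 2002; Föllmer and Schied, 2016).

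A *market* consists of a probability space $(\Omega,\mathcal F,\mu)$, a convex cone $Y\subset L^1(\Omega)$ containing the constants, and a sublinear map $\pi:Y\to\mathbb R$ with $\pi(k)=k$ for $k\in\mathbb R$. It follows that $\pi(y+k)=\pi(y)+k$. The market is *perfect* if $Y$ is a subspace and $\pi$ is linear, and *complete* if $Y=L^1(\Omega)$. It has *$n$ risky assets* if $V=\operatorname{span}Y$ has dimension $n+1$. In a dynamic model this counts linearly independent attainable pay-offs.

A *claim* is an element $g\in L^1(0,1)$, where $(0,1)$ carries the Lebesgue measure $|\cdot|$. We work on the product $\Omega\times(0,1)$, so claims are independent of the market. The Stochastic Discount Factors on this product form the set

$$D_f=\{z\in\Delta_\rho:\ \mathbb E(yz)\le\pi(y)\text{ for every }y\in Y\}.$$

**Assumption 1.** Every market considered satisfies $D_f\ne\emptyset$.

By Theorem 4 and Proposition 5 of Balbás et al. (2010), this is equivalent to boundedness of the hedging problem, and it implies

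$$\pi_\rho(g):=\inf_{y\in Y}\{\pi(y)+\rho(y-g)\}=\max_{z\in D_f}\mathbb E(gz).\tag{2}$$

Absorbing the constant $k$ of (1) into $y$, we also get

$$\pi_\rho(g)=\inf_{y\in Y}\{\pi(y)+\alpha^{-1}\mathbb E((g-y)^+)\}.\tag{3}$$

Neither (2) nor (3) uses independence. We say that the market *generates* the rule $\pi_\rho:L^1(0,1)\to\mathbb R$. Two rules are compared by

$$d(H,H')=\sup\{|H(g)-H'(g)|:\ 0\le g\le1\}.$$

Let $g^*$ be the non-increasing rearrangement of $g$, and put

$$G_g(t)=\int_0^tg^*(u)\,du,\qquad 0\le t\le1.$$

The function $G_g$ is concave and continuous. For $t>0$, $G_g(t)/t$ is the CVaR of the position $-g$ with tail probability $t$.

We use two standard facts (Föllmer and Schied, 2016). First, $g=g^*(U_g)$ for some uniformly distributed variable $U_g$ on $(0,1)$. Second, $\int gw\le\int g^*w^*$ for bounded $w$, with equality when $g$ is replaced by the equally distributed claim $g^*(U_w)$.

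Finally, define the convex set

$$D=\{x\in L^\infty(\Omega):\ 0\le x\le1,\ \mathbb E(xy)\le\alpha\pi(y)\text{ for every }y\in Y\}.$$

Taking $y=\pm1$ shows that its elements have mean $\alpha$. The following formula is essentially the decomposition of Pflug and Pichler (2016), restricted to $D$.

**Lemma 1.** *For every claim $g$,*

$$\alpha\pi_\rho(g)=\max_{x\in D}\mathbb E(G_g(x)).\tag{4}$$

**Proof.** A variable $z$ with $0\le z\le1/\alpha$ belongs to $D_f$ if and only if $x(\omega)=\alpha\int_0^1z(\omega,u)\,du$ belongs to $D$. For a given $x\in D$ we have
$$\alpha\int_0^1g(u)z(\omega,u)\,du\le G_g(x(\omega)),$$
with equality when $\alpha z$ is the indicator of $\{U_g(u)<x(\omega)\}$. Now apply (2). □

Let $X$ be any non-empty set of variables on $\Omega$ with values in $[0,1]$ and mean $\alpha$. It defines a market by

$$Y=L^1(\Omega),\qquad \pi(y)=\alpha^{-1}\sup_{x\in X}\mathbb E(xy).\tag{5}$$

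By the separation theorem, the set $D$ of this market is the closed convex hull of $X$ in $L^1(\Omega)$. We write $H_X$ for the rule it generates.

## 3. Pricing rules for independent claims

Let $\mathcal R_\alpha$ be the class of functionals $H:L^1(0,1)\to\mathbb R$ with the following properties:

- (a) $H$ is sub-additive and positively homogeneous.
- (b) $H(g)\le\rho(-g)$ for every $g$.
- (c) $H(g)$ depends only on the law of $g$.
- (d) If the law of $g$ is the mixture of the laws of $g_1$ and $g_2$ with weights $\lambda$ and $1-\lambda$, then $H(g)\ge\lambda H(g_1)+(1-\lambda)H(g_2)$.

Properties (a) and (b) appear in Theorem 7 of Balbás et al. (2010). They imply that $H$ is increasing, cash additive and $1/\alpha$-Lipschitz on $L^1$. Property (d) is *concavity in distribution*.

**Theorem 2.** *A functional $H$ is generated by some market if and only if $H\in\mathcal R_\alpha$. In that case $H=H_X$ for a closed convex set $X\subset L^1(0,1)$ of non-increasing functions with values in $[0,1]$ and mean $\alpha$.*

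**Proof.** Formula (2) gives (a) and (b). By independence, each term of the infimum (3) is an affine function of the law of $g$. This gives (c) and (d).

Conversely, let $H\in\mathcal R_\alpha$. For $w:(0,1)\to[0,1]$ put $w^\dagger(u)=|\{w>u\}|$. This is the conjugation used by Lorentz (1949) for plane sets with prescribed sections. The function $w^\dagger$ is non-increasing, and $w^{\dagger\dagger}=w^*$ almost everywhere. Fubini's theorem gives

$$\int_0^1G_g(w)=\int_0^1g^*w^\dagger.\tag{6}$$

Let $X$ consist of the non-increasing functions $x:(0,1)\to[0,1]$ such that

$$\int_0^1G_g(x)\le\alpha H(g)\quad\text{for every claim }g.\tag{7}$$

The claims $g=\pm1$ show that these functions have mean $\alpha$. By bounded convergence along subsequences, $X$ is closed in $L^1$. In view of Lemma 1 and (5), it remains to prove that equality in (7) is attained for each $g$, and that $X$ is convex.

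Fix $g$. By (a), (b) and the Hahn–Banach theorem, there is $w\in\Delta_\rho$ with $\int gw=H(g)$ and $\int fw\le H(f)$ for every claim $f$. Property (c) yields

$$\int f^*w^*=\int f^*(U_w)\,w\le H(f).$$

By (6), $x=(\alpha w)^\dagger$ belongs to $X$. Moreover, $\int G_g(x)=\alpha\int g^*w^*\ge\alpha H(g)$, so equality holds in (7).

Now take $x_1,x_2\in X$, $0<\lambda<1$, and $x=\lambda x_1+(1-\lambda)x_2$. Let $w$ be a copy of $x_1^\dagger$ on $(0,\lambda)$ and of $x_2^\dagger$ on $(\lambda,1)$, with the arguments rescaled. Then $w^\dagger=x$, so $w^*=x^\dagger$.

Given a claim $g$, let $g_1$ and $g_2$ be the restrictions of $g^*(U_w)$ to these two intervals, with the arguments rescaled to $(0,1)$. The law of $g$ is the mixture of their laws. Therefore (6), (7) and (d) give

$$\begin{aligned}\int G_g(x)=\int g^*(U_w)\,w&=\lambda\int g_1x_1^\dagger+(1-\lambda)\int g_2x_2^\dagger\\&\le\lambda\int g_1^*x_1^\dagger+(1-\lambda)\int g_2^*x_2^\dagger\\&\le\alpha\big(\lambda H(g_1)+(1-\lambda)H(g_2)\big)\le\alpha H(g).\end{aligned}$$

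Hence $x\in X$. □

**Corollary 3.** *The rules generated by perfect complete markets are exactly the spectral rules $g\mapsto\int g^*w$, where $w$ is non-increasing, $0\le w\le1/\alpha$ and $\int w=1$. The market $\pi(y)=\mathbb E(yz)$ gives*

$$w(u)=\alpha^{-1}\mu(\alpha z>u).$$

**Proof.** In such a market $D$ has a single element $\alpha z$, so the formula follows from (4) and Fubini's theorem. Given $w$, take $\Omega=(0,1)$ and $\alpha z=(\alpha w)^\dagger$. □

**Remark 1.** Suppose that some $z\in D_f$ satisfies $z\le\kappa$, where $1\le\kappa\le1/\alpha$. Concavity gives $G_g(t)\ge tG_g(\alpha\kappa)/(\alpha\kappa)$ on $[0,\alpha\kappa]$, and therefore

$$\pi_\rho(g)\ge G_g(\alpha\kappa)/(\alpha\kappa).$$

Equality holds for every $g$ in a perfect complete market with $z\in\{0,\kappa\}$. The case $\kappa=1$ gives $\pi_\rho(g)=\rho(-g)$, as in the example of Balbás et al. (2010).

## 4. Dealing with perfect markets

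The markets of Theorem 2 have infinitely many assets and usually have frictions. We now discretize them and replace the frictions by losses in rare states. The Standard Deviation is denoted by $\sigma$.

**Theorem 4.** *Let $H\in\mathcal R_\alpha$, $n\ge1$ and $\theta>0$. There is a perfect market with finitely many states and $n$ risky assets such that:*

- *(A) $d(\pi_\rho,H)\le1/(3\alpha n)$.*
- *(B) Some Stochastic Discount Factor satisfies $0<z<1/\alpha$. In particular, the market is arbitrage free.*
- *(C) $|\mathbb E(y)-\pi(y)|\le\theta\sigma(y)$ for every $y\in Y$.*

**Proof.** Take $X$ from Theorem 2. Throughout the proof $0\le g\le1$, so the values and slopes of $G_g$ lie in $[0,1]$. For $v\in[0,1]^n$ write $\Phi_g(v)=\frac1n\sum_iG_g(v_i)$.

*Step 1: discretization.* Divide $(0,1)$ into $n$ equal intervals, and let $\bar x$ be the vector of averages of $x\in X$ over them. On the $i$-th interval, the values of $x$ span a range of length $L_i$. Monotonicity gives $\sum_iL_i\le1$. On that range, $G_g$ lies above its chord and exceeds it by at most $L_i/4$. Together with Jensen's inequality, this gives

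$$0\le\Phi_g(\bar x)-\int G_g(x)\le\frac1{4n}.$$

The vectors $\bar x$ form a convex subset $\bar X$ of $K=\{v\in[0,1]^n:\frac1n\sum_iv_i=\alpha\}$. The set $K\cap(0,1)^n$ is dense in $K$, and it is open in a hyperplane that misses the origin. Given $\delta>0$, we can therefore choose $v^1,\dots,v^r\in K\cap(0,1)^n$ that span $\mathbb R^n$ and whose convex hull $P$ is within Hausdorff distance $\delta$ of $\bar X$ in the maximum norm. Then

$$\Big|\max_{v\in P}\Phi_g(v)-\alpha H(g)\Big|\le\frac1{4n}+\delta.\tag{8}$$

*Step 2: the market.* For $0<\eta<1$, take $n$ ordinary states of probability $(1-\eta)/n$ each and $r$ rare states of probability $\eta/r$ each. The asset $S_i$ pays $n/(1-\eta)$ in the $i$-th ordinary state and zero in the other ordinary states. It pays $-2rv_i^j/\eta$ in the $j$-th rare state.

Write a variable $x$ as $(v,\lambda)\in\mathbb R^n\times\mathbb R^r$. The equations $\mathbb E(xS_i)=0$ for all $i$ and $\mathbb E(x)=\alpha$ are equivalent to

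$$v=2\sum_j\lambda_jv^j,\qquad 2\sum_j\lambda_j=\tau:=\Big(1-\eta+\frac{\eta}{2\alpha r}\Big)^{-1}.$$

Since $\tau\to1$ as $\eta\to0$, we may assume that $\tau<2$ and $\tau v^j\in(0,1)^n$ for all $j$. The solutions with $0\le x\le1$ are then exactly

$$x=\Big(\tau\sum_jp_jv^j,\ \frac\tau2\,p\Big),\qquad p\text{ a probability vector in }\mathbb R^r.\tag{9}$$

The uniform $p$ gives a solution $x^0$ with $0<x^0<1$. Put $Y=\operatorname{span}\{1,S_1,\dots,S_n\}$ and $\pi(y)=\mathbb E(x^0y)/\alpha$. The $S_i$ are linearly independent and have price zero, so $\dim Y=n+1$. Statement (B) holds, and $D$ is described by (9). Lemma 1 gives

$$\Big|\alpha\pi_\rho(g)-\max_{v\in P}\Phi_g(v)\Big|\le\eta+|\tau-1|.$$

With (8), this proves (A) if we fix $\delta=1/(24n)$ and then take $\eta$ small.

*Step 3: Sharpe ratios.* Let $y=k+\sum_ia_iS_i$. Since $\mathbb E(S_i)=1-2\sum_jv_i^j$, we have $|\mathbb E(y)-\pi(y)|\le C\|a\|$. Since the $v^j$ span $\mathbb R^n$,

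$$\mathbb E\Big(\big(\textstyle\sum_ia_iS_i\big)^2\Big)\ge\dfrac{4r}\eta\sum_j\langle a,v^j\rangle^2\ge\dfrac{c\|a\|^2}\eta.$$

Here $C,c>0$ do not depend on $\eta$ or $a$. Thus $\sigma(y)^2\ge(c/\eta-C^2)\|a\|^2$, and (C) holds for small $\eta$. □

**Remark 2.** The Standard Deviation behaves very differently in these markets. If $\theta<1$ and $g\in L^2(0,1)$, independence and (C) give

$$\mathbb E(g)+\sqrt{1-\theta^2}\,\sigma(g)\le\pi_{\sigma-\mathbb E}(g)\le\mathbb E(g)+\sigma(g),$$

because $\sqrt{s^2+\sigma(g)^2}-\theta s\ge\sqrt{1-\theta^2}\,\sigma(g)$ for $s\ge0$. For small $\theta$ this rule hardly changes, while the CVaR rule approaches any prescribed member of $\mathcal R_\alpha$.

For example, $H=\mathbb E$ makes the CVaR spread $\pi_\rho(g)+\pi_\rho(-g)$ at most $2/(3\alpha n)$ for all $0\le g\le1$. Independence and small Sharpe ratios therefore give no positive lower bound on the spread. Note that the construction uses very large losses in the rare states.

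## 5. Lower bounds

Call a claim $g$ *regular* if $g\in C^1[0,1]$, $0\le g\le1$ and $-2\le g'\le-1/2$. Then $G_g'=g$. If $x$ is a variable on $\Omega$ with values in $[0,1]$, the composition $g(x)$ is again a variable on $\Omega$.

We need two lemmas. The first concerns the solutions of (4) in an arbitrary market.

**Lemma 5.** *Let $g$ and $\tilde g$ be regular, and let $x$ and $\tilde x$ be corresponding maximizers in (4).*

- *(A) $\|x-\tilde x\|_2\le2\|g-\tilde g\|_\infty$ and $\|g(x)-\tilde g(\tilde x)\|_2\le5\|g-\tilde g\|_\infty$.*
- *(B) If $\dim V<\infty$, some $y\in V$ equals $g(x)$ almost surely on $\{0<x<1\}$.*

**Proof.** (A) Since $D$ is convex, optimality gives $\mathbb E(g(x)(x-\tilde x))\ge0$ and $\mathbb E(\tilde g(\tilde x)(\tilde x-x))\ge0$. Adding these inequalities and using $g'\le-1/2$,

$$0\le\mathbb E\big((g(x)-\tilde g(\tilde x))(x-\tilde x)\big)\le-\tfrac12\|x-\tilde x\|_2^2+\|g-\tilde g\|_\infty\|x-\tilde x\|_2.$$

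This proves the first bound. The second follows from $|g'|\le2$.

(B) Put $E_k=\{1/k\le x\le1-1/k\}$. Suppose that $h\in L^\infty(\Omega)$ vanishes outside $E_k$ and that $\mathbb E(hy)=0$ for all $y\in V$. Then $x\pm sh\in D$ for small $s>0$, so $\mathbb E(g(x)h)=0$.

By the Hahn–Banach theorem, $1_{E_k}g(x)$ belongs to the finite dimensional space $1_{E_k}V$. The sets $\{y\in V:y=g(x)\text{ on }E_k\}$ thus form a decreasing sequence of non-empty affine subspaces of $V$. This sequence is eventually constant, and any element of its intersection has the required property. □

The second lemma recovers information about the law of a maximizer from prices alone.

**Lemma 6.** *Let $X$ be as in (5), let $g$ be regular, and let $x^\circ\in X$ satisfy*

$$\mathbb E\big(g(x^\circ)(x-x^\circ)\big)\le0\quad\text{for every }x\in X.\tag{10}$$

*Let $\varphi\in C^2[0,1]$ satisfy $\varphi'(0)=\varphi'(1)=0$ and $\varphi'(x^\circ)=0$ almost surely. Consider a market, on any probability space, with $d(\pi_\rho,H_X)\le\varepsilon$, and let $\hat x$ be a maximizer in (4) for $g$ in that market. Then*

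$$|\mathbb E(\varphi(\hat x))-\mathbb E(\varphi(x^\circ))|\le4\|\varphi''\|_\infty\,\varepsilon.$$

**Proof.** If $\varphi''=0$, then $\varphi$ is constant. Otherwise we may normalize so that $\varphi(0)=0$ and $\|\varphi''\|_\infty=1/2$.

The claims $g_\pm=g\pm\varphi'$ are non-increasing and have the same end values as $g$. Hence $0\le g_\pm\le1$ and $G_{g_\pm}=G_g\pm\varphi$. Also $g_\pm(x^\circ)=g(x^\circ)$. Since (10) extends to the closed convex hull of $X$, concavity shows that $x^\circ$ is a maximizer for each of $g$, $g_+$ and $g_-$ in the market (5). Consequently,

$$\mathbb E(G_{g_\pm}(\hat x))\le\alpha\pi_\rho(g_\pm)\le\mathbb E(G_{g_\pm}(x^\circ))+\varepsilon,$$
$$\mathbb E(G_g(\hat x))=\alpha\pi_\rho(g)\ge\mathbb E(G_g(x^\circ))-\varepsilon.$$

Subtracting gives $\pm\big(\mathbb E(\varphi(\hat x))-\mathbb E(\varphi(x^\circ))\big)\le2\varepsilon$. □

Given finitely many distinct points $b_k\in(0,1)$, *bump functions* will mean smooth functions $\beta_k$, equal to $1$ near $b_k$ and supported in pairwise disjoint compact intervals $I_k\subset(0,1)$.

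We first show that frictions are needed in Theorem 2.

**Proposition 7.** *There is a rule generated by a market with three states that no perfect market generates, whatever its number of assets.*

**Proof.** Take three equally likely states. Put $b=(\alpha-\delta,\alpha,\alpha+\delta)$, where $0<\delta<\min\{\alpha,1-\alpha\}$, and $h=(1,-2,1)$. With bump functions at the $b_k$, define

$$x_t=b+th,\qquad g_t(u)=1-u+t\sum_{k=1}^3h_k\beta_k(u).$$

Choose $T>0$ so small that $g_t$ is regular and $\beta_k(x_t(k))=1$ for all $k$ and $|t|\le T$. Then $g_t(x_t)=1-b$, which is orthogonal to $h$. By strict concavity, $x_t$ is the unique maximizer of $\mathbb E(G_{g_t}(\cdot))$ on $\{x_s:|s|\le T\}$.

Let $X=\{x_t:0\le t\le T\}$, and suppose that a perfect market generates $H_X$. For $0\le t\le T$, let $\hat x_t$ be its maximizer for $g_t$. Apply Lemma 6 with $\varepsilon=0$ to smooth cut-off functions that equal $1$ near $x_t(k)$ and whose supports shrink to that point. It follows that each event $A_k(t)=\{\hat x_t=x_t(k)\}$ has probability $1/3$.

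On $A_k(t)\,\triangle\,A_k(s)$, the values of $\hat x_t$ and $\hat x_s$ lie in different intervals $I_j$. These intervals are a positive distance apart, so Lemma 5(A) gives

$$\mu(A_k(t)\,\triangle\,A_k(s))\le C|t-s|^2$$

for some constant $C$. Dividing $[0,t]$ into $N$ equal parts and letting $N\to\infty$, we get $A_k(t)=A_k(0)$ up to null sets.

Hence $2\hat x_0-\hat x_T$ has the law of $x_{-T}$. It belongs to $D$, because its values lie in $[0,1]$ and the remaining constraints are linear equations in a perfect market. Therefore

$$\alpha\pi_\rho(g_{-T})\ge\mathbb E(G_{g_{-T}}(x_{-T}))>\alpha H_X(g_{-T}),$$

a contradiction. □

In that proof the level sets of the maximizers could not move, because the claims were Lipschitz in $t$. We now force them to move, by using claims that vary like $|t-s|^{1/2}$. An approximating market will need many linearly independent pay-offs to follow them.

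We use the embedding theorem of Assouad (1983) in the following special case. There are $m\in\mathbb N$, $L<\infty$ and $\xi=(\xi_1,\dots,\xi_m):[0,1]\to\mathbb R^m$, with $\xi(0)=0$, such that in the Euclidean norm

$$|t-s|\le\|\xi(t)-\xi(s)\|^2\le L|t-s|\quad\text{for all }s,t\in[0,1].\tag{11}$$

**Theorem 8.** *There exist $H_*\in\mathcal R_\alpha$ and $c>0$, depending only on $\alpha$, such that*

$$d(\pi_\rho,H_*)\ge\frac cn$$

*for every $n\ge1$ and every market, perfect or not, with at most $n$ risky assets.*

**Proof.** *Step 1: the rule.* Put $M=m+3$. Consider the space $(0,1)\cup\{1,\dots,m+2\}$, where each of the points $1,\dots,m+2$ has probability $1/M$ and the interval carries $1/M$ times Lebesgue measure.

Choose $0<b_0<b_1<\dots<b_{m+2}<1$ with average $\alpha$, and $\gamma>0$ with $b_0+3\gamma<b_1$. For $0\le t\le1$ define three variables as follows.

| | on $(0,1)$ | at $k\le m$ | at $k=m+1,\,m+2$ |
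|---|---|---|---|
| $x_0$ | $b_0$ | $b_k$ | $b_k$ |
| $p_t$ | $3\gamma1_{(0,t)}$ | $\xi_k(t)$ | $\zeta_k(t)$ |
| $q_t$ | $-3\gamma1_{(0,t)}$ | $\xi_k(t)$ | $0$ |

The function

$$B(s,t)=\mathbb E(p_sq_t)=\frac{\langle\xi(s),\xi(t)\rangle-9\gamma^2\min\{s,t\}}M$$

is symmetric and does not involve $\zeta_{m+1}$ or $\zeta_{m+2}$. We determine these two functions by

$$\mathbb E(p_t)=0,\qquad\mathbb E(p_tx_0)=\tfrac12B(t,t).$$

This linear system has a unique solution, since $b_{m+1}\ne b_{m+2}$. By (11), the solution is Hölder continuous with exponent $1/2$ and vanishes at $t=0$.

Put $x_t=x_0+p_t$ and $y_t=1-x_0+q_t$. Then $\mathbb E(x_t)=\alpha$. Using (11) and $3\gamma<1$, we obtain

$$\begin{aligned}\mathbb E(y_t(x_s-x_t))&=B(s,t)-\tfrac12B(s,s)-\tfrac12B(t,t)\\&=-\frac{\|\xi(t)-\xi(s)\|^2-9\gamma^2|t-s|}{2M}\le0.\end{aligned}\tag{12}$$

Take bump functions at $b_1,\dots,b_{m+2}$ with $I_k\subset(b_0+3\gamma,1)$, and set

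$$g_t(u)=1-u+\sum_{k=1}^{m+2}\big(p_t(k)+q_t(k)\big)\beta_k(u).$$

Fix $T\in(0,1]$ so small that $g_t$ is regular and $\beta_k(x_t(k))=1$ for all $k$ and $0\le t\le T$. For such $t$, the values of $x_t$ lie in the compact set

$$R=\{b_0,\,b_0+3\gamma\}\cup I_1\cup\dots\cup I_{m+2}\subset(0,1),$$

and direct substitution gives $g_t(x_t)=y_t$. Moreover,

$$\|g_t-g_s\|_\infty\le C_1|t-s|^{1/2}.\tag{13}$$

Here and below, the positive constants $C_i$ depend only on this construction.

Define $H_*=H_X$ with $X=\{x_t:0\le t\le T\}$. Theorem 2 gives $H_*\in\mathcal R_\alpha$. By (12), every pair $(g_t,x_t)$ satisfies (10).

*Step 2: an approximating market must cross a gap.* Consider a market on $(\Omega,\mathcal F,\mu)$ with at most $n$ risky assets. Put $\varepsilon=d(\pi_\rho,H_*)$, and let $\hat x_t$ be its maximizer in (4) for $g_t$.

The compact set $Z=\{0,1\}\cup[b_0+\gamma,b_0+2\gamma]$ is disjoint from $R$. Fix smooth functions $\varphi,\psi:[0,1]\to[0,1]$, independent of the market, such that:

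- $\varphi=1$ near $Z$ and $\varphi=0$ near $R$;
- $\psi=0$ on $[0,b_0+\gamma]$ and $\psi=1$ on $[b_0+2\gamma,1]$.

Lemma 6 applies to both functions. Since $\varphi(x_t)=0$ and $\mathbb E(\psi(x_T)-\psi(x_0))=T/M$, it gives

$$\mu(\hat x_t\in Z)\le C_2\varepsilon,\qquad\mathbb E\big(\psi(\hat x_T)-\psi(\hat x_0)\big)\ge\frac TM-2C_2\varepsilon.\tag{14}$$

Let $N\ge1$ be an integer and put $t_i=iT/N$. Define

$$\Omega'=\{\hat x_{t_i}\notin Z\text{ for }i=0,\dots,N\},\qquad A=\Omega'\cap\{\psi(\hat x_0)=0,\ \psi(\hat x_T)=1\}.$$

On $\Omega'$ every $\psi(\hat x_{t_i})$ equals $0$ or $1$. Hence $\psi(\hat x_T)-\psi(\hat x_0)\le1_A+1_{\Omega\setminus\Omega'}$, and (14) yields

$$\mu(A)\ge\frac TM-(N+3)C_2\varepsilon.\tag{15}$$

*Step 3: crossing the gap requires many assets.* Partition $A$ into $A_1,\dots,A_N$ according to the first index $i$ with $\psi(\hat x_{t_i})=1$. Put

$$f_i=\big(g_{t_{i-1}}(\hat x_{t_{i-1}})-g_{t_i}(\hat x_{t_i})\big)1_{\Omega'},\qquad i=1,\dots,N.$$

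These bounded variables have three properties.

First, $f_i\in1_{\Omega'}V$ by Lemma 5(B), because $0,1\in Z$. Their span $F\subset L^2(\Omega)$ therefore has dimension at most $n+1$.

Second, $\|f_i\|_2^2\le25C_1^2/N$, by Lemma 5(A) and (13).

Third, $f_i\ge\gamma$ on $A_i$. Indeed, on that event $\hat x_{t_{i-1}}<b_0+\gamma$ and $\hat x_{t_i}>b_0+2\gamma$. Every $g_t$ is decreasing and equals $1-u$ on $[b_0+\gamma,b_0+2\gamma]$, which gives the bound.

We finish with an orthogonality argument familiar from the theory of widths (Pinkus, 1985). Omit the indices with $\mu(A_i)=0$. The variables $e_i=1_{A_i}/\sqrt{\mu(A_i)}$ are orthonormal. If $\Pi$ is the orthogonal projection on $F$, Bessel's inequality applied to an orthonormal basis of $F$ gives

$$n+1\ge\sum_i\|\Pi e_i\|_2^2\ge\sum_i\frac{(\mathbb E(f_ie_i))^2}{\|f_i\|_2^2}\ge\frac{\gamma^2N}{25C_1^2}\,\mu(A).$$

Combining this with (15), we get for every $N\ge1$

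$$\frac TM\le\frac{C_3\,n}N+(N+3)C_2\varepsilon,\qquad C_3=\frac{50C_1^2}{\gamma^2}.$$

Take $N=Jn$, where $J$ is a fixed integer with $J\ge2C_3M/T$. Then

$$\varepsilon\ge\frac{T}{2MC_2(J+3)\,n}.\qquad\square$$

**Remark 3.** The proof uses only smooth claims in the span of $1-u$, the $\beta_k$, $\varphi'$ and $\psi'$. The lower bound of Theorem 8 thus holds on one finite dimensional space of claims, the same for every $n$.

Finally, assets correlated with the claims do not improve the uniform approximation.

**Corollary 9.** *The bound of Theorem 8 also holds for markets defined on $\Omega\times(0,1)$, whose pay-offs may depend on the same coordinate as the claims.*

**Proof.** Let $H'$ be the rule that such a market generates on a further, independent copy of $(0,1)$. Theorem 8 applies to $H'$, so it suffices to prove $d(H',H_*)\le d(\pi_\rho,H_*)$.

Let $g$ be a claim on the new copy, with finitely many values $c_j\in[0,1]$ of probabilities $p_j>0$. Take a maximizer in (2), and let $z_j\in L^\infty(\Omega\times(0,1))$ be its average over $\{g=c_j\}$. Then $0\le z_j\le1/\alpha$ and $\sum_jp_j\mathbb E(z_jy)\le\pi(y)$ for $y\in Y$. Given $\delta>0$, (3) provides $y^\circ\in Y$ with

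$$\sum_jp_jc_j\mathbb E(z_j)=H'(g)\ge\pi(y^\circ)+\alpha^{-1}\sum_jp_j\mathbb E((c_j-y^\circ)^+)-\delta.$$

Consider the finite list formed by $1$, the variables $(c_j-y^\circ)^+$, and the variables $z_jy$ with $y$ in a basis of $V$. By Lyapunov's theorem, a finite dimensional atomless vector measure has convex range. Applying it repeatedly gives a partition $(E_j)$ of $\Omega\times(0,1)$, depending only on the second coordinate, with $\mathbb E(1_{E_j}f)=p_j\mathbb E(f)$ for every $j$ and every $f$ in the list.

The claim $\tilde g=\sum_jc_j1_{E_j}$ has the law of $g$, and $\sum_jz_j1_{E_j}\in D_f$. Thus (2) and (3) give $H'(g)\le\pi_\rho(\tilde g)\le H'(g)+\delta$. Since $H_*$ is law invariant,

$$|H'(g)-H_*(g)|\le d(\pi_\rho,H_*)+\delta.$$

Let $\delta\to0$. The result follows because simple claims are dense and both $H'$ and $H_*$ are continuous. □

## 6. Examples

Consider the market in Remarks 3 and 5 of Balbás et al. (2010). Its two states have probabilities $0.1$ and $0.9$, the asset $(1,0)$ has bid price $0.4$ and ask price $0.7$, and $\alpha=0.2$. Then

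$$D=\{(x_1,x_2):\ 0.8\le x_1\le1,\ 0.1x_1+0.9x_2=0.2\}.$$

Along the line $0.1x_1+0.9x_2=0.2$, the objective of (4) is concave and has a maximum at $x_1=0.2$. Its maximum on $D$ is therefore attained at $(0.8,\,2/15)$, and

$$\pi_\rho(g)=0.5\,G_g(0.8)+4.5\,G_g(2/15).$$

An independent claim paying one unit with probability $0.2$ has $\rho(-g)=1$ but $\pi_\rho(g)=0.7$. In (3), the optimal hedge $y=(0,1)$ costs $0.6$, and the shortfall term is $0.1$.

Theorem 2 also covers rules given by divergence constraints. If $\phi$ is a finite convex function on $[0,1/\alpha]$ and $r\ge\phi(1)$, then

$$H(g)=\sup\{\mathbb E(gw):\ w\in\Delta_\rho,\ \mathbb E(\phi(w))\le r\}$$

satisfies (a)–(c). Property (d) follows by placing rescaled copies of $g_1$ and $g_2$, and of feasible densities for them, on $(0,\lambda)$ and $(\lambda,1)$. Hence some market generates $H$.

On the other hand, take the semi-deviation rule $H(g)=\mathbb E(g)+a\,\mathbb E((g-\mathbb E(g))^+)$, with $0<a\le\min\{1,1/\alpha-1\}$. It satisfies (a)–(c). Let $g_1$ be the indicator of an event of probability $1/4$, and let $g_2=-g_1$. The average of their prices is $3a/16$, whereas the equal mixture of their laws has price $a/8$. So (d) fails. Since (d) is preserved by pointwise limits, this rule cannot even be approximated by the rules of independent markets.

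## 7. Conclusions

For claims independent of the market, the properties of the CVaR extension of Balbás et al. (2010) can be completed to an exact characterization. The additional properties are law invariance and concavity in distribution. Arbitrage free perfect markets approximate every rule in this class, even with arbitrarily small Sharpe ratios, but they do not generate all of them.

For claims with values in $[0,1]$, the worst-case error with $n$ risky assets lies between $c(\alpha)/n$ and $1/(3\alpha n)$. Neither frictions nor dependence between assets and claims improves this order in $n$. We have not determined the best constant or its dependence on $\alpha$.
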